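# Minimax Rates for Distribution-on-Distribution Regression with Interactions of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression between probability distributions on a compact interval when the conditional Fréchet mean is Lipschitz in the Wasserstein distance. We grade regression operators by their *order*, the largest number of disjoint ranges of covariate quantiles whose rearrangements interact. Order one contains both the transport-map model with a Lipschitz map and the tangent-space linear model with a bounded operator. Operators of finite order are dense among all Lipschitz operators. For each fixed order and Lipschitz constant, we determine up to constants the minimax root mean squared prediction error from $N$ independent pairs, the worst case being over all designs and noise laws. It is $N^{-3/10}$ at order one, $(\log N/N)^{1/(2r+1)}$ at order $r\ge2$, and $1/\log N$ when the order is unrestricted. An explicit estimator attains these rates, and the order need not be known.

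## 1. Introduction

When the units of a study are probability distributions, a regression function becomes an operator between two infinite-dimensional, non-linear spaces. Regularity alone does not make such an object estimable at a useful speed. Logarithmic minimax rates are known for functional covariates (Mas, 2012; Meister, 2016) and for Lipschitz operators between Hilbert spaces (Adcock, Maier and Parhi, 2025; Liu, 2026). Some structure has to be imposed.

For distributions on an interval, two structures have become standard. Chen, Lin and Müller (2023) take the operator to be linear between tangent spaces of the Wasserstein space, and obtain rates under spectral conditions on the covariate and the response. Ghodrati and Panaretos (2022a) take it to be the push-forward by a single monotone map. They obtain the rate $N^{-1/3}$ with almost no condition on the design, and later show it to be minimax (Ghodrati and Panaretos, 2022b). They also point out that neither model contains the other. Subsequent proposals include barycentres of several transported covariates (Chen, Li, Bai and Lin, 2026), models for Kantorovich potentials (Kim and Zhu, 2026), and locally fitted maps (Girshfeld and Chen, 2025).

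The comparison made by Ghodrati and Panaretos raises a question that further individual models do not settle. How much structure is needed for a polynomial rate under every design, and what does each relaxation cost? For Euclidean covariates, Stone (1985, 1994) showed that the rate is governed by the order of interaction between coordinates.

In this paper we prove a counterpart for distributional covariates. The two standard models share one property: if covariate mass is rearranged within two disjoint ranges of quantiles, the two effects on the response quantiles add up. We call this *order one*, and define order $r$ by letting up to $r$ ranges interact. For Wasserstein-Lipschitz operators on a compact interval, we show that the minimax root mean squared prediction error over all designs is of order

$$
\rho_r(N)=\begin{cases}N^{-3/10},& r=1,\\[2pt] (\log N/N)^{1/(2r+1)},& 2\le r<\infty,\\[2pt] 1/\log N,& r=\infty.\end{cases}\tag{1}
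$$

A single model therefore covers both standard approaches, in their Lipschitz forms, with exponent $3/10$ in place of $1/3$. Every finite order has a polynomial rate, although there is a continuum of interacting coordinates and no smoothness across quantile levels is assumed. The logarithm for $r\ge2$ cannot be removed. To our knowledge the first two lines of (1) are new. The third is an instance of the phenomenon cited above, and completes the scale.

## 2. Background on Wasserstein Space and Some Notation

We take the interval to be $[0,1]$. Write $\mathbb H=L^2[0,1]$, with norm $\|\cdot\|$, and let $\mathcal Q\subset\mathbb H$ be the closed convex set of non-decreasing functions with values in $[0,1]$. For point values we use the left-continuous version with $q(0)=0$.

The map $\mu\mapsto F_\mu^{-1}$ is an isometry from the 2-Wasserstein space onto $\mathcal Q$. It turns Fréchet means into expectations, and the push-forward $T\#\mu$ by a non-decreasing map into $T\circ F_\mu^{-1}$ (Panaretos and Zemel, 2020). We therefore identify the covariate $\mu$ and the response $\nu$ with their quantile functions $q$ and $y$.

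A dyadic interval of length $2^{-l}$ has *level* $l$. Let $P_0,P_1,\dots$ be the Haar projections, so that $P_0+\dots+P_j$ averages over the intervals of level $j$. The oscillations of $y\in\mathcal Q$ over these intervals sum to at most one. Hence

$$
\operatorname{rank}P_j\le2^j,\qquad \|P_jy\|^2\le2^{-j},\qquad \sum_{j'>j}\|P_{j'}y\|^2\le2^{-j}.\tag{2}
$$

The letter $P$ denotes an orthogonal projection of finite rank on $\mathbb H$. Constants in $\lesssim$ and $\asymp$ depend only on the order $r$ and the Lipschitz constant $B$. Throughout, $N\ge2$.

## 3. Regression with Interactions of Bounded Order

### 3.1 Regression Operators and Their Order

**Definition 3.1.** An operator $\Gamma:\mathcal Q\to\mathbb H$ has *order at most $r$* if

$$
\sum_{S\subseteq\{0,\dots,r\}}(-1)^{|S|}\,\Gamma\Big(q+\sum_{u\in S}h_u\Big)=0
$$

whenever $h_0,\dots,h_r$ vanish outside pairwise disjoint intervals and all $2^{r+1}$ arguments lie in $\mathcal Q$. We write $\mathcal G(r,B)$ for the $B$-Lipschitz operators of order at most $r$, and $\mathcal G(\infty,B)$ for all $B$-Lipschitz operators.

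The definition specifies no functional form. The next result shows that finite orders approximate every Lipschitz operator, and describes order one.

**Proposition 3.2 (Density and Representation).**

(i) Every $\Gamma\in\mathcal G(\infty,B)$ lies within uniform distance $Br^{-1/2}$ of an element of $\mathcal G(r,B)$.

(ii) If $\Gamma\in\mathcal G(1,B)$, then for each $P$ there is a function $\beta_P$, with values in the range of $P$, such that

$$
P\Gamma(q)=P\Gamma(0)+\int_0^1\!\!\int_0^{q(p)}\beta_P(p,x)\,dx\,dp,\qquad \iint_{[0,1]^2}\|\beta_P\|^2\le B^2\operatorname{rank}P.
$$

### 3.2 The Model and the Estimator

Let $\mathcal P(r,B)$ be the set of laws of $(q,y)$ on $\mathcal Q\times\mathcal Q$ such that

$$
E(y\mid q)=\Gamma(q)\quad\text{almost surely, for some }\Gamma\in\mathcal G(r,B).\tag{3}
$$

Nothing else is assumed. In particular, (3) covers $\nu=T_\epsilon\#\Gamma(\mu)$, where $T_\epsilon$ is an independent random monotone self-map of $[0,1]$ whose mean is the identity. The operator need only take values in $\mathcal Q$ almost surely. This implies $\sup_q\|\Gamma(q)\|\le1+B$.

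We observe independent copies $(q_i,y_i)$, $1\le i\le N$, and predict at a further independent covariate $q_0$. Put $M=N+1$. From $q_0,\dots,q_N$ we form a positive semi-definite $M\times M$ matrix $K$, by a rule that commutes with relabelling the points. The estimator is

$$
\hat\Gamma_r(q_0)=\operatorname{Proj}_{\mathcal Q}\Big(\sum_{j=0}^{j_N}\sum_{i=1}^N (H_j)_{0i}\,P_jy_i\Big),\qquad H_j=K(K+\lambda_j)^{-1},\quad j_N=\lceil\log_2N\rceil,\tag{4}
$$

with the following choices, none of which depends on $B$.

- For $r=1$, take $K_{ii'}=M^{-1}\{1+\int_0^1\min(q_i,q_{i'})\}$ and $\lambda_j=(4^jN)^{-3/5}$.
- For $2\le r<\infty$, take $\lambda_j=2^{-j}(N\log N)^{-1/2}$. The matrix $K$ is the constant matrix $1/M$ plus a weighted sum of the matrices (10) constructed in Section 4.
- For $r=\infty$, partition $\mathcal Q$ into at most $\sqrt N$ Borel cells of diameter $\lesssim1/\log N$. This is possible because the $\varepsilon$-entropy of $\mathcal Q$ is $O(1/\varepsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Let $K$ average over the points in each cell, and take $\lambda_j=4^{-j}/N$.

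Including the test point in the Gram matrix is a device of Vovk (2001) and Forster and Warmuth (2002). Penalties that vary with the output level were used for linear operators by Jin, Lu, Blanchet and Ying (2022).

### 3.3 Interpretation and Examples

The transport-map operator $\Gamma(q)=T\circ q$ lies in $\mathcal G(1,B)$ when $T$ is $B$-Lipschitz. In quantile coordinates the tangent-space operator is $\Gamma(q)=\bar y+\mathcal B(q-\bar q)$, and it lies in $\mathcal G(1,\|\mathcal B\|_{\rm op})$. Order one also contains rank-dependent maps $\Gamma(q)(p)=T(p,q(p))$ and averages of all of these. In Proposition 3.2, $\beta_P(p,x)$ is the marginal effect of moving the $p$-th covariate quantile past the point $x$.

Higher orders arise when the displacement of an individual depends on the rest of the population. For Lipschitz $T$, the operator

$$
\Gamma(q)(p)=\int T\{q(p),q(p_2),\dots,q(p_r)\}\,dp_2\cdots dp_r
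$$

is Lipschitz and has order at most $r$. Pairwise attraction or repulsion corresponds to $r=2$.

### 3.4 Rates of Convergence

**Theorem 3.3 (Minimax Rates).** Fix $r\in\{1,2,\dots,\infty\}$ and $B>0$, and let $\rho_r$ be given by (1). Then

$$
\inf_{\hat\Gamma}\ \sup_{\mathcal P(r,B)}E\|\hat\Gamma(q_0)-\Gamma(q_0)\|^2\asymp\rho_r(N)^2,
$$

and the estimator (4) attains this rate. The lower bound remains valid if $\Gamma$ must map all of $\mathcal Q$ into $\mathcal Q$, the covariate measures have densities at most $12$, and $\nu=T_\epsilon\#\Gamma(\mu)$ with $T_\epsilon$ independent of $\mu$ and of known law.

Distributions are usually seen through samples, so we also allow proxies.

**Theorem 3.4 (Partial Observation).** Let $(q_i,y_i,\tilde q_i,\tilde y_i)$, $0\le i\le N$, be independent and identically distributed in $\mathcal Q^4$. Suppose that $E(y\mid q,\tilde q)=\Gamma(q)$ with $\Gamma\in\mathcal G(r,B)$, and that $E\|\tilde q-q\|^2+E\|\tilde y-y\|^2\le\eta^2$. Then (4), computed from the proxies, satisfies

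$$
E\|\hat\Gamma_r(\tilde q_0)-\Gamma(q_0)\|^2\lesssim\rho_r(N)^2+\eta^2.
$$

The proxy error thus enters the root risk as $\eta$. In the bounds of Ghodrati and Panaretos (2022a) and Chen et al. (2026) it enters as $\eta^{1/2}$.

**Corollary 3.5 (Unknown Order).** Under full observation, one estimator attains the rate $\rho_r(N)$ over $\mathcal P(r,B)$ for every fixed $r$ and $B$.

**Remark 3.6 (Scope).** These are worst-case prediction rates. The least favourable designs vary with $N$, and the least favourable responses are two-point measures. Particular designs and submodels, including the transport-map model, admit faster rates. Discontinuous maps are not covered, and we do not claim that the dependence on $\eta$ is optimal.

## 4. Proofs

Let $\Delta_d\subset\mathcal Q$ consist of the functions that are constant on $d$ equal intervals, called *columns*. We identify it with $\{0\le x_1\le\dots\le x_d\le1\}$. For smooth $f:\mathbb R^d\to\mathbb H$, put $\nabla f(x)(p)=d\,\partial_cf(x)\in\mathbb H$ when $p$ lies in column $c$.

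**Lemma 4.1.** Let $\Gamma\in\mathcal G(r,B)$ with $r<\infty$, and let $0<\theta<1$. There is a smooth $f:\mathbb R^d\to\mathbb H$ with $\|f-\Gamma\|\le B\theta$ on $\Delta_d$ such that, for all $x\in\Delta_d$ and all $P$,

$$
f(x)=\sum_{|S|\le r}f_S(x_S),\qquad \int_0^1\|P\nabla f(x)(p)\|^2dp\le B^2\operatorname{rank}P.\tag{5}
$$

Here $S$ ranges over sets of columns, and each $f_S$ is smooth on $\mathbb R^S$.

*Proof.* Let $Z$ have a smooth density with compact support in the interior of $\Delta_d$. Put $f(x)=E\,\Gamma\{(1-\theta)x+\theta Z\}$. Near $\Delta_d$ this map is smooth and $B$-Lipschitz, and on $\Delta_d$ it is within $B\theta$ of $\Gamma$. By Definition 3.1, its mixed derivatives in $r+1$ distinct coordinates vanish there. Extend it to $\mathbb R^d$ with a cut-off.

The integral in (5) is the squared Hilbert–Schmidt norm of $P\,Df(x)$, with the $L^2$ norm on step functions. It is therefore at most $B^2\operatorname{rank}P$. Liu (2026) makes a similar use of rank.

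Now, for $c=1,\dots,d$ in turn, lower coordinate $c$ to the current value of coordinate $c-1$, or to zero if $c=1$. At each step apply the fundamental theorem of calculus to every term. All points visited lie in $\Delta_d$. We obtain $f=\sum_Sf_S$, where $f_\emptyset=f(0)$ and, for $S=\{c_1<\dots<c_s\}$,

$$
f_S(x_S)=\int_0^{x_{c_1}}\!\int_{u_1}^{x_{c_2}}\!\cdots\int_{u_{s-1}}^{x_{c_s}}\partial_{c_1}\cdots\partial_{c_s}f(z)\,du_s\cdots du_1.
$$

Here $z_c=u_a$ for the largest $a$ with $c_a\le c$, and $z_c=0$ for $c<c_1$. Terms with $s>r$ vanish on $\Delta_d$. ∎

Since $\Delta_d$ is the closure of its interior, the first identity in (5) may be differentiated on $\Delta_d$.

**Proof of Proposition 3.2.** (i) Let $U_b$ be uniform on $[(b-1)/r,b/r)$, and let $q^U$ equal $q(U_b)$ on that interval. Put $\Gamma_r(q)=E\,\Gamma(q^U)$. We have $\|q^U-q\|^2\le1/r$ and $E\|q^U-q'^U\|^2=\|q-q'\|^2$. These give the approximation and Lipschitz bounds. Among $r+1$ disjoint intervals, one contains no $U_b$, so the alternating sum in Definition 3.1 vanishes for almost every $U$.

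(ii) Apply Lemma 4.1 with $\theta=1/d$. For $r=1$, the derivative $\partial_cf$ depends only on $x_c$, so it can be evaluated at the constant function $x_c\mathbf 1$. Hence $f$ has the stated representation on $\Delta_d$, with $\beta_{P,d}(p,x)=P\nabla f(x\mathbf 1)(p)$, and (5) gives the stated bound. Let $\beta_P$ be a weak $L^2$ limit along a subsequence. If $q_d\in\Delta_d$ converges to $q$, the indicators of the regions under their graphs converge in $L^2([0,1]^2)$. The representation therefore passes to the limit. ∎

### 4.1 A Risk Bound

For $v\in\mathbb H^M$ or $\mathbb R^M$, write $|v|^2=M^{-1}\sum_i\|v_i\|^2$ and $\|v\|_K=\inf\{|w|:v=K^{1/2}w\}$. Let $\Phi$ be a bounded linear map from a Hilbert space to $(\mathbb R^M,|\cdot|)$. Then

$$
\|\Phi c\|_{\Phi\Phi^*}\le\|c\|,\qquad \Big\|\sum_av_a\Big\|^2_{\sum_aK_a}\le\sum_a\|v_a\|^2_{K_a}.\tag{6}
$$

The first inequality follows from the polar decomposition. The second is the first applied to $\Phi(w_a)_a=\sum_aK_a^{1/2}w_a$. Both extend coordinatewise to $\mathbb H$-valued vectors.

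**Lemma 4.2.** Consider the setting of Theorem 3.4. Suppose that for any $M$ points $q_i\in\mathcal Q$, with associated matrix $K$, there is $g\in\mathbb H^M$ such that $\|g_i-\Gamma(q_i)\|\le\varepsilon$ for all $i$ and $\|P_jg\|_K^2\le A2^j$ for all $j$. Then

$$
E\|\hat\Gamma_r(\tilde q_0)-\Gamma(q_0)\|^2\lesssim\varepsilon^2+\eta^2+\frac1N+\sum_{j\le j_N}\Big(A2^j\lambda_j+\frac{E\operatorname{tr}H_j^2}{2^jN}\Big).\tag{7}
$$

*Proof.* Projection onto $\mathcal Q$ can only reduce the error. Put $\gamma=(\Gamma(q_i))_i$. By exchangeability, the risk before projection equals

$$
E\Big|\sum_{j\le j_N}(H_j-\operatorname{diag}H_j)P_j\tilde y-\gamma\Big|^2.
$$

By (2), the levels above $j_N$ contribute at most $1/N$. Choose $g$ for the points $\tilde q_i$, so that $E|g-\gamma|^2\lesssim\varepsilon^2+\eta^2$. The error at level $j\le j_N$ is

$$
(H_j-1)P_jg+(H_j-1)P_j(\gamma-g)+H_jP_j(\tilde y-y)+H_jP_j(y-\gamma)-(\operatorname{diag}H_j)P_j\tilde y.
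$$

The first term has squared norm at most $\lambda_j\|P_jg\|_K^2$, because $\lambda^2s/(s+\lambda)^2\le\lambda$ for $s\ge0$. Since $0\preceq H_j\preceq1$, the second and third terms contribute $\lesssim\varepsilon^2+\eta^2$ in total over $j$.

Given all the $q_i$ and $\tilde q_i$, the vectors $P_j(y_i-\gamma_i)$ are independent and centred, with second moments at most $2^{-j}$. The fourth term therefore contributes at most $2^{-j}E\operatorname{tr}H_j^2/M$. The fifth has the same bound, by (2) and $\sum_i(H_j)_{ii}^2\le\operatorname{tr}H_j^2$. ∎

### 4.2 The Matrix for Higher Orders

Let $2\le r<\infty$. Fix $m\ge1$, put $d=4^m$, and fix points $q_0,\dots,q_N\in\mathcal Q$.

Say that an assignment $f\mapsto v(f)\in\mathbb H^M$ has *cost at most $\tau$* if there is a matrix $K\succeq0$, not depending on $f$ or $B$, such that

$$
\operatorname{tr}K\le\tau,\qquad \|Pv(f)\|_K^2\le\tau B^2\operatorname{rank}P
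$$

for all $P$ and all $f$ satisfying (5). By (6), costs are subadditive. If the two inequalities hold with different constants $\tau_1$ and $\tau_2$, rescaling $K$ gives cost $(\tau_1\tau_2)^{1/2}$. All matrices built below commute with relabelling.

We will pass from $0$ to an approximation of $q$ through a sequence of step functions, and bound the cost of each step. A pair of maps $R,R':\mathcal Q\to\Delta_d$ has *size $(\alpha,D,L)$*, where $L\le2m$, if there are numbers $\gamma_l\in(0,1]$, $l_0\le l\le L$, with $\sum_l2^l/\gamma_l\le D$, such that for every $q$:

- $\|Rq-R'q\|_{L^{4/3}}\le\alpha$;
- there is a partition $\pi(q)$ of $[0,1)$ into dyadic intervals with levels in $[l_0,L]$, and on each of its intervals of level $l$, both $Rq$ and $R'q$ are constants in $\gamma_l\mathbb Z$.

**Lemma 4.3 (Cost of One Step).** If $(R,R')$ has size $(\alpha,D,L)$, then $(f(R'q_i)-f(Rq_i))_i$ has cost

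$$
\lesssim(\alpha D^{r-1})^{1/2}\{1+L(2^L/D)^{1/2}\}.
$$

*Proof.* By passing through $\max(R,R')$, we may assume $R\le R'$.

*Step 1: decomposition.* Put

$$
q^t=\max\{Rq,\min(t,R'q)\},\qquad E^t=\{p:Rq(p)<t<R'q(p)\}.
$$

The path $t\mapsto q^t$ joins $Rq$ to $R'q$ in $\Delta_d$, with velocity $1_{E^t}$.

Call a dyadic interval $W$ *active* for $(q,t)$ if it contains an interval of $\pi(q)$ that lies in $E^t$. In that case $W$ and its sibling are unions of intervals of $\pi(q)$. Let $q^t_W$ be $q^t$ reset to the value $t$ on $W$. It is still monotone, since $q^t$ takes the value $t$ somewhere on $W$. With $W^+$ the parent of $W$, define for all $p\in W$

$$
g_{W,t,p}(q)=\nabla f(q^t_W)(p)-\nabla f(q^t_{W^+})(p).
$$

The second term is omitted when $W=[0,1)$. By (5),

$$
\int_W\|Pg_{W,t,p}(q)\|^2dp\le4B^2\operatorname{rank}P.\tag{8}
$$

For $p\in E^t$, the active intervals containing $p$ are its interval in $\pi(q)$ and all ancestors of that interval. The corresponding terms telescope to $\nabla f(q^t)(p)$. Hence

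$$
f(R'q)-f(Rq)=\int_0^1\sum_{W\text{ active}}\int_{E^t\cap W}g_{W,t,p}(q)\,dp\,dt.\tag{9}
$$

Call an active $W$ of length $w<1$ *low* if $|q^t-t|\le\sqrt w$ on $W^+$, and *tall* otherwise. Split (9) into groups according to $w$ and to this type. The interval $[0,1)$ forms a group of its own.

*Step 2: dimension.* Fix $t$. A *piece* is a pair $(I,x)$, where $I$ is dyadic of level $l\in[l_0,L]$ and $x\in\{t\}\cup(\gamma_l\mathbb Z\cap[0,1])$. Its indicator is the function $q\mapsto1\{I\in\pi(q),\ q^t=x\text{ on }I\}$. There are at most $3D$ pieces. At most $3wD$ of them lie inside the sibling of $W$. Among these, $\lesssim w(\sqrt wD+2^L)$ satisfy $|x-t|\le\sqrt w$.

Expand $g_{W,t,p}$ by (5). Only sets $S$ containing the column of $p$ contribute, and those that miss the sibling of $W$ cancel. Each remaining term is therefore a fixed function of the values of $q^t$ in $r-1$ columns, with repetitions allowed, the first of which lies in the sibling. Exactly one piece with indicator one covers each column.

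It follows that, on the set of $q$ for which $W$ is active and of a given type, $g_{W,t,p}$ is a linear combination of products $\phi$ of $r-1$ piece indicators. The coefficients lie in $\mathbb H$ and do not depend on $q$. The first piece lies inside the sibling, and in the low case its value is within $\sqrt w$ of $t$. This collection of products does not depend on $p$.

*Step 3: the matrix of a group.* For given $(W,t)$, let $E_i$ be the set $E^t\cap W$ formed from $q_i$ if $W$ is active for $(q_i,t)$ and belongs to the group. Otherwise let $E_i=\emptyset$. Terms with $E_i=\emptyset$ are read as zero. Let $V_{W,t}\subset\mathbb R^M$ be spanned by the vectors $(|E_i|^{1/2}\phi(q_i))_i$, with $\phi$ as in Step 2. For $W=[0,1)$ use only $\phi=1$. Let $\Pi_{W,t}$ be the orthogonal projection onto $V_{W,t}$.

Consider families $c_{W,t,p}\in V_{W,t}$, with squared norm $\sum_W\int_0^1\int_W|c_{W,t,p}|^2dp\,dt$. Define

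$$
(\Phi c)_i=\sum_W\int_0^1|E_i|^{-1/2}\int_{E_i}c_{W,t,p}(i)\,dp\,dt.
$$

Then

$$
(\Phi\Phi^*)_{ii'}=\sum_W\int_0^1(\Pi_{W,t})_{ii'}\frac{|E_i\cap E_{i'}|}{|E_i|^{1/2}|E_{i'}|^{1/2}}\,dt.\tag{10}
$$

The trace is at most $\sum_W\int\dim V_{W,t}\,dt$. There are $1/w$ intervals $W$ of length $w$. By Step 2, the trace is $\lesssim D^{r-1}$ for a tall group and $\lesssim D^{r-1}(\sqrt w+2^L/D)$ for a low group. It is at most one for the group of $[0,1)$.

The contribution of the group to (9) equals $\Phi c$, where $c_{W,t,p}(i)=|E_i|^{1/2}g_{W,t,p}(q_i)$. By Step 2, each $\mathbb H$-coordinate of $c_{W,t,p}$ lies in $V_{W,t}$. By (8),

$$
\|Pc\|^2\le4B^2\operatorname{rank}P\cdot\max_i\sum_W\int_0^1|E_i|\,dt.
$$

*Step 4: area.* The last maximum is always at most $\sup_q\int(R'q-Rq)\le\alpha$.

For a tall group it is smaller. If $W$ is tall for some $t$, then $Rq$ or $R'q$ oscillates by more than $\sqrt w$ on $W^+$. By monotonicity there are at most $2/\sqrt w$ such parents, and their union $U$ has measure at most $4\sqrt w$. Hölder's inequality gives $\int_U(R'q-Rq)\lesssim\alpha w^{1/8}$.

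The two groups of length $w$ therefore have total cost

$$
\lesssim(\alpha D^{r-1})^{1/2}\{w^{1/16}+w^{1/4}+(2^L/D)^{1/2}\}.
$$

Sum over $w=2^{-1},\dots,2^{-L}$, and add the cost $2\sqrt\alpha$ of the remaining group. ∎

The step functions come from a monotone variant of the adaptive partitions of Birman and Solomjak (1967). Near a jump, narrow intervals are used and their values are rounded coarsely.

**Lemma 4.4 (Quantisation).** Put $\kappa_s=\max(2^{-s},2^{s-2m})$. There are maps $R_0,\dots,R_{2m}:\mathcal Q\to\Delta_d$ with $R_0q=0$ and $\|q-R_{2m}q\|\lesssim2^{-m}$, such that $(R_{s-1},R_s)$ has size $(\alpha_s,D_s,L_s)$, where

$$
\alpha_s\asymp2^{-3s/4}\kappa_s^{1/4},\qquad D_s\asymp\{1+(s-m)_+\}\,2^s/\kappa_s,\qquad 2^{L_s}\le2^s\kappa_s^{-1/2}.
$$

*Proof. Construction.* Fix $s$. Put $\delta_l=\kappa_l$ for $\min(s,m)\le l\le s$, and $\delta_l=4^{l-s}\kappa_s$ for $l>s$. Thus $\delta_{l+1}/\delta_l\in\{2,4\}$.

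We build a forest whose nodes of level $l$ are pairs $(I,J)$. Here $I=[p,p')$ is dyadic of level $l$, and $J\subset[0,1]$ is a closed interval with endpoints in $\delta_l\mathbb Z$. The roots are all the intervals of level $\min(s,m)$. For a root, the endpoints of $J$ are $q(p)$ and $q(p')$ rounded down to the grid.

A node with $|J|<\delta_{l+1}$ is a leaf, and there we set $R_sq=\min J$ on $I$. Otherwise $G=J\cap\delta_{l+1}\mathbb Z$ is non-empty. Let $x$ be the point of $G$ nearest to $q\{(p+p')/2\}$, taking the smaller in a tie. The children are the two halves of $I$, paired with $[\min G,x]$ and $[x,\max G]$.

The intervals $J$ are ordered and nested like the intervals $I$, so $R_sq\in\mathcal Q$. Also $R_0q=0$. Since $2\delta_l+\delta_{l+1}\le2\delta_{l+1}$, induction shows that the endpoints of $J$ are within $2\delta_l$ of $q(p)$ and $q(p')$, respectively. On a leaf of level $l$ we therefore have

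$$
|q-R_sq|\le6\delta_l,\qquad q(p')-q(p)\le8\delta_l.\tag{11}
$$

At a given level the intervals $J$ have disjoint interiors. So there are at most $2/\delta_l$ nodes of level $l$, and none if $\delta_l>1$. Hence every node satisfies $2^l\le2^s\kappa_s^{-1/2}$. This bound increases with $s$ and is at most $d$, which gives $L_s$.

*Final error.* Let $s=2m$, so that $2^{-l}\delta_l=4^{-m}$ at every node. The internal nodes whose children are both leaves have intervals $J$ with disjoint interiors. Every internal node is such a node or an ancestor of one. Summing geometrically along ancestors gives $\sum_{\rm internal}\delta_{l+1}\le2$. Counting roots and children, $\sum_{\rm leaves}\delta_l\le5$. By (11), $\|q-R_{2m}q\|^2\le180\cdot4^{-m}$.

*Consecutive forests.* The forests $s-1$ and $s$ have the same leaves at levels up to $s-2$. In either forest, (11) shows that the remaining leaves contribute

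$$
\lesssim\sum_{l\ge s-1}2^{-l}\delta_l^{1/3}\lesssim2^{-s}\kappa_s^{1/3}
$$

to $\int|q-Rq|^{4/3}$. This gives $\alpha_s$.

The root levels of the two forests differ by at most one. Their meshes at any common level differ by a factor of at most $8$. Suppose that a leaf of level $l$ in one forest contains a leaf of level $l'\ge l+2$ in the other. By (11), the ancestor of the latter at level $l+1$ has $|J|\lesssim\delta_l$. The parent of that leaf has $|J|\gtrsim2^{l'-l}\delta_l$. Since these intervals are nested, $l'-l$ is bounded by an absolute constant.

Let $\pi(q)$ be the common refinement of the two partitions into leaves. All meshes are powers of two. So on an interval of $\pi(q)$ of level $l$, both functions take values in $\gamma_l\mathbb Z$, where $\gamma_l=2^{-C}\delta_l$. Here $\delta_l$ refers to forest $s-1$, and $C\ge3$ is an absolute integer. Summing $2^l/\gamma_l$ over $l$ gives $D_s$. ∎

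We now add the costs of the steps. We have $L_s\le3s/2$ and $2^{L_s}/D_s\lesssim\kappa_s^{1/2}$. By Lemma 4.3, a step $s\le m$ costs $\lesssim2^{s(r-3/2)}$. A step $s=m+u$, with $1\le u\le m$, costs

$$
\lesssim2^{m(r-3/2)}(1+u)^{(r-1)/2}\big(2^{-u/4}+m2^{-m/4}\big).
$$

Since $r\ge2$, summation shows that $(f(R_{2m}q_i)-f(0))_i$ has cost $\lesssim\tau_m$, where $\tau_m=2^{m(r-3/2)}$.

Let $K$ be the resulting matrix plus the constant matrix $1/M$, which accounts for $f(0)$. Take $f$ from Lemma 4.1 with $\theta=2^{-m}$, and put $g_i=f(R_{2m}q_i)$. Under (3) we conclude that

$$
\|g_i-\Gamma(q_i)\|\lesssim2^{-m},\qquad \operatorname{tr}K\lesssim\tau_m,\qquad \|P_jg\|_K^2\lesssim\tau_m2^j.\tag{12}
$$

In the estimator, $m\ge1$ is chosen so that $2^m\asymp(N/\log N)^{1/(2r+1)}$.

### 4.3 Upper Bounds

**Proof of Theorem 3.4 and of the upper bound in Theorem 3.3.** Full observation is the case $\eta=0$. We apply Lemma 4.2 in each regime.

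*Order one.* Here $MK$ is the Gram matrix of the features $(1,1\{x<q_i(p)\})$ in $\mathbb R\oplus L^2([0,1]^2)$. By Proposition 3.2(ii) and (6), we may take $\varepsilon=0$ and $A\lesssim1$.

By monotonicity, each indicator is non-constant on fewer than $2k$ cells of the $k\times k$ grid. Every feature is therefore within squared distance $1/k$ of a fixed space of dimension $k^2+1$. Consequently, the eigenvalues of $K$ beyond the largest $k^2+1$ sum to at most $1/k$. Taking $k=\lceil\lambda_j^{-1/3}\rceil$ gives

$$
\operatorname{tr}H_j^2\le k^2+1+(k\lambda_j)^{-1}\lesssim\lambda_j^{-2/3}.
$$

The $j$-th summand in (7) is then $\lesssim2^{-j/5}N^{-3/5}$, and the sum is $\lesssim N^{-3/5}$.

*Orders $2\le r<\infty$.* Write $\lambda_j=2^{-j}\lambda$. For every $s\ge0$,

$$
\sum_j2^{-j}\Big(\frac{s}{s+\lambda_j}\Big)^2\le\sum_j\min\big(2^{-j},\,2^js^2/\lambda^2\big)\le4s/\lambda.
$$

Apply this to the eigenvalues of $K$ and use (12). The right side of (7) is then

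$$
\lesssim\eta^2+4^{-m}+\tau_m\Big(\lambda\log N+\frac1{\lambda N}\Big)\asymp\eta^2+4^{-m}+\tau_m\Big(\frac{\log N}N\Big)^{1/2}\asymp\eta^2+\rho_r(N)^2.
$$

*Unrestricted order.* Let $g_i$ be the value of $\Gamma$ at a fixed point of the cell containing $q_i$. Then $\varepsilon\lesssim1/\log N$, $A\lesssim1$ and $\operatorname{tr}H_j^2\le\sqrt N$. Substitution in (7) finishes the proof. ∎

**Proof of Corollary 3.5.** We may assume $N\ge4$. Compute $\hat\Gamma_r$ on half of the sample, for $r\in\{1,\dots,N,\infty\}$. Select the candidate with the least Fréchet sum of squares on the other half.

Condition on the first half. For a candidate $G$ with risk $\mathcal R$, the excess loss $\|y-G(q)\|^2-\|y-\Gamma(q)\|^2$ is bounded by one in absolute value. It has mean $\mathcal R$ and second moment at most $4\mathcal R$. By Bernstein's inequality, with probability at least $1-e^{-t}$, the empirical excess loss of every candidate is within $\mathcal R/2+C(t+\log N)/N$ of its own $\mathcal R$. Integrating over $t$, the selected candidate has expected risk at most $3\min\mathcal R+C'\log N/N$. The upper bound in Theorem 3.3 now applies. ∎

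### 4.4 Lower Bounds

We use Assouad's argument in the following form (see Tsybakov, 2009, Chapter 2). Let $\sigma$ be uniform on a cube of signs, and let the data have law $\mathbb P_\sigma$. Let $\sigma'$ be $\sigma$ with one specified sign flipped. Then any guess of that sign is wrong with probability at least $\{1-E\,\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\}/2$.

**Proof of the lower bound in Theorem 3.3.** Throughout, $k$ is an integer exceeding a large constant that depends on $r$ and $B$.

*Responses.* Let $e_n(p)=\sqrt2\sin(\pi np)$. We use operators $\Gamma(q)=\mathrm{id}+f(q)$, where $f(q)$ lies in the span of $\{e_n:n\le\sqrt k\}$ and $\|f(q)\|\lesssim1/k$. The derivative $f(q)'$ in $p$ is uniformly $\lesssim k^{-1/4}$, hence at most $1/2$ in absolute value. So $\Gamma$ maps $\mathcal Q$ into $\mathcal Q$.

Let $T_\epsilon(x)=1\{x>U\}$, with $U$ uniform on $[0,1]$. This map is monotone and has mean $x$. The response is $y(p)=1\{p>X\}$, where $X$ has conditional density $1+f(q)'$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and applying Pinsker's inequality, two such models with a common design satisfy

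$$
\mathrm{TV}^2\le N\,E_q\|f_1(q)'-f_2(q)'\|^2.\tag{13}
$$

*Covariates.* Let $r<\infty$. Divide the $p$-axis into equal intervals $I_{b,u}$, with $b\le r$ and $u\le k$, in lexicographic order. Divide the $x$-axis in the same way into intervals of length $h=1/(2rk)$, with midpoints $x_{b,l}$, where $b\le r$ and $l\le2k$.

Take an *offset* $o\in\{1,\dots,k\}^r$ and signs $\xi\in\{\pm1\}^{r\times k}$. On $I_{b,u}$, let $q_{o,\xi}$ increase linearly across the interval $x_{b,u+o_b}+\xi_{b,u}[h/6,h/3]$. This is the quantile function of a measure with density $12$ on its support.

*Features.* Let $\psi$ be odd, $6$-Lipschitz, bounded by one, supported in $[-1/2,1/2]$, and equal to one on $[1/6,1/3]$. Define $\Psi_b:\mathcal Q\to\mathbb R^{k\times2k}$ by

$$
\Psi_b(q)_{u,l}=r\sqrt k\int_{I_{b,u}}\psi\Big(\frac{q(p)-x_{b,l}}h\Big)dp.
$$

The array $\Psi_b(q_{o,\xi})$ has entries $k^{-1/2}\xi_{b,u}$ at the positions $(u,u+o_b)$, and zeros elsewhere. The translates of $\psi$ have non-overlapping supports. Summing first over $l$ and then using Cauchy–Schwarz, we obtain in the Euclidean norm

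$$
\|\Psi_b(q)\|\le1,\qquad \|\Psi_b(q)-\Psi_b(q')\|\le12r^{3/2}k\,\|q-q'\|.
$$

Since $q$ is monotone, the support of $\Psi_b(q)$ is a chain in the product order on $\{1,\dots,k\}\times\{1,\dots,2k\}$. There are at most $8^k$ maximal chains, each with fewer than $3k$ elements.

For an $r$-linear map $A$ with values in $\mathbb H$, let $\|A\|_{\rm ch}$ be the supremum of $\|A(a_1,\dots,a_r)\|$ over arrays of norm at most one, each supported on a chain. Set

$$
f(q)=\frac ck\,A\{\Psi_1(q),\dots,\Psi_r(q)\}.\tag{14}
$$

In the notation of Definition 3.1, $\Psi_b(q+\sum_us_uh_u)$ is affine in $s\in\{0,1\}^{r+1}$. Thus $f$ is a polynomial of degree at most $r$ in $s$, and has order at most $r$.

A difference $\Psi_b(q)-\Psi_b(q')$ splits into two chain-supported arrays of no larger norm. Hence $f$ has Lipschitz constant at most $24cr^{5/2}\|A\|_{\rm ch}$. Also $\|f(q)\|\le c\|A\|_{\rm ch}/k$. We will have $\|A\|_{\rm ch}\le C_r$, and we fix $c>0$ so that this implies $\Gamma\in\mathcal G(r,B)$.

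*Order one.* Let $(o,\xi)$ be uniformly distributed, and take

$$
A(a)=k^{-1/2}\sum_{u,o\le k}\sigma_{u,o}\,a_{u,u+o}\,e_1.
$$

Then $\|A\|_{\rm ch}\le\sqrt3$ and $f(q_{o,\xi})=ck^{-2}\sum_u\sigma_{u,o}\xi_ue_1$. The $k^2$ signs multiply functions that are orthogonal under the design, each with squared norm $c^2k^{-5}$. By (13), one flip has $\mathrm{TV}^2\lesssim Nk^{-5}$. This is at most $1/4$ when $k$ is a large multiple of $N^{1/5}$.

Guess each sign by the sign of the corresponding coefficient of $\hat\Gamma-\mathrm{id}$. Each guess is wrong with probability at least $1/4$, and each wrong guess adds at least $c^2k^{-5}$ to the loss. The risk is therefore $\gtrsim k^{-3}\asymp N^{-3/5}$.

*Orders $2\le r<\infty$: construction.* We store values in a sum of rank-one tensors, adapting an interpolation device of Bubeck, Li and Nagaraj (2021). Put $j_*=\lfloor\frac12\log_2k\rfloor$. For each band $j\in\{0,\dots,j_*-1\}$ and each offset $o$, create $2^jk^{r-1}$ labels $\omega$. Give each label independent uniform signs $\xi^\omega$, and independent uniform signs $\sigma_{\omega,n}$ for $2^j\le n<2^{j+1}$. Put

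$$
q_\omega=q_{o,\xi^\omega},\qquad v_{\omega,b}=\Psi_b(q_\omega),\qquad z_\omega=2^{-j/2}\sum_n\sigma_{\omega,n}e_n,
$$

$$
A(a_1,\dots,a_r)=\sum_\omega z_\omega\prod_{b=1}^r\langle v_{\omega,b},a_b\rangle.
$$

The design gives $q_\omega$ the mass $p_\omega=(j_*2^jk^{2r-1})^{-1}$. Each band thus has mass $1/j_*$, and each offset has mass $k^{-r}$.

*The Lipschitz bound.* We claim that $\|A\|_{\rm ch}\le C_r$ with probability at least $1-e^{-k}$. Fix arrays $a_1,\dots,a_r$ and a vector $a_0\in\operatorname{span}\{e_n:n<2^{j_*}\}$, all of norm at most one. Let $t_j$ be the norm of the part of $a_0$ in band $j$. Put $s_b(o_b)^2=\sum_u(a_b)_{u,u+o_b}^2$.

The variables $X_0=\langle z_\omega,a_0\rangle$ and $X_b=\langle v_{\omega,b},a_b\rangle$ are independent, symmetric and bounded by one. Their variances are $2^{-j}t_j^2$ and $s_b(o_b)^2/k$. For $b=1,2$, Khintchine's inequality gives $EX_b^{2l}\le(2l-1)!!\,k^{-l}s_b(o_b)^2$. For the other factors use $EX_b^{2l}\le EX_b^2$. The product $Z_\omega=\prod_{b=0}^rX_b$ then satisfies, for $l\ge1$,

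$$
EZ_\omega^{2l}\le(2l)!\,k^{-2l}\theta_\omega,\qquad \theta_\omega=k^{2-r}2^{-j}t_j^2\prod_{b=1}^rs_b(o_b)^2,\qquad \sum_\omega\theta_\omega\le k.
$$

Hence $E\exp(kZ_\omega/2)\le1+\theta_\omega/3$. By independence,

$$
\Pr\Big(\Big|\sum_\omega Z_\omega\Big|>x\Big)\le2\exp(k/3-kx/2).
$$

For each choice of $r$ maximal chains, take $1/(2r+2)$-nets of the $r+1$ unit balls. In total this gives at most $e^{C'_rk}$ tuples. By multilinearity, $\|A\|_{\rm ch}$ is at most twice the maximum of $|\sum_\omega Z_\omega|$ over these tuples. A union bound proves the claim.

Call $(\xi,\sigma)$ *good* if $\|A\|_{\rm ch}\le C_r$. For good parameters, generate the data from (14). For the others, generate them with $f=0$.

*Testing one sign.* Put $G_{\omega\omega'}=\prod_b\langle v_{\omega,b},v_{\omega',b}\rangle$, so that $G_{\omega\omega}=1$. For distinct labels, $EG_{\omega\omega'}^2=k^{-r}$ if the offsets agree, and $G_{\omega\omega'}=0$ otherwise. Since $j_*2^j\le k$,

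$$
E\sum_{\omega'}p_{\omega'}G^2_{\omega\omega'}\le p_\omega+k^{-2r}\le2p_\omega.
$$

Flipping $\sigma_{\omega,n}$ changes (14) at $q_{\omega'}$ by $\pm2ck^{-1}2^{-j/2}G_{\omega\omega'}e_n$, and $\|e_n'\|\le\pi2^{j+1}$. By (13) and Jensen's inequality,

$$
E\,\mathrm{TV}\le2e^{-k}+C\big(Nk^{-2}2^jp_\omega\big)^{1/2}=2e^{-k}+C\Big(\frac N{j_*k^{2r+1}}\Big)^{1/2}.
$$

This bound is the same in every band, which is the source of the logarithm. It is at most $1/2$ when $k$ is a large multiple of $(N/\log N)^{1/(2r+1)}$.

*From signs to risk.* Guess $\sigma_{\omega,n}$ by the sign of $\langle\hat\Gamma(q_\omega)-\mathrm{id},e_n\rangle$. Apply Assouad's argument conditionally on $\xi$, and then average. Each guess is wrong with probability at least $1/4$. Let $F\in[0,1]$ be the $p_\omega$-weighted average of the fraction of wrong guesses at $\omega$. Then $EF\ge1/4$, and

$$
\sum_\omega p_\omega\|\hat\Gamma(q_\omega)-\mathrm{id}-ck^{-1}z_\omega\|^2\ge c^2k^{-2}F.
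$$

The $z_\omega$ are independent centred unit vectors, and fewer than $2^{j_*}k^{r-1}$ labels share an offset. So the function (14) satisfies

$$
E\|f(q_\omega)-ck^{-1}z_\omega\|^2=c^2k^{-2}\sum_{\omega'\ne\omega}EG^2_{\omega\omega'}\le c^2k^{-5/2}.
$$

Use $\|a+b\|^2\ge\|a\|^2/2-\|b\|^2$ and integrate over the good parameters. The maximal risk is at least

$$
c^2k^{-2}\Big\{\tfrac12\big(\tfrac14-e^{-k}\big)-k^{-1/2}\Big\}\gtrsim(\log N/N)^{2/(2r+1)}.
$$

*Unrestricted order.* Use the covariates constructed for $r=1$, with $o=1$. By the Varshamov–Gilbert argument, there are at least $e^{k/8}$ sign vectors $\xi$ at mutual Hamming distance at least $k/4$. The corresponding $q_{1,\xi}$ are $1/(8k)$-separated. Let the design be uniform on them, and take

$$
f(q)=B\sum_\xi\sigma_\xi\Big(\frac1{16k}-\|q-q_{1,\xi}\|\Big)_+e_1.
$$

The bumps do not overlap, so $f$ is $B$-Lipschitz. By (13), one flip has $\mathrm{TV}^2\lesssim Ne^{-k/8}$. With $k$ a large multiple of $\log N$, Assouad's argument gives a risk $\gtrsim k^{-2}\asymp(\log N)^{-2}$. ∎
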